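\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\bI}{\mathbb I}
\newcommand{\bT}{\mathbb T}
\newcommand{\fK}{\mathfrak K}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{Maximal extensions of substitutability for the core and for stability in many-to-one matching markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which domains of firms' preferences guarantee a stable matching, and which guarantee a non-empty core (defined by strict domination), in every finite many-to-one market. Preferences are arbitrary weak orders. Domains are closed under renaming workers and contain the strict substitutable preferences. For each of the two solutions we show that (i) existence is guaranteed if and only if all firms can follow worker-proposing deferred acceptance, all can follow firm-proposing deferred acceptance, or a Brouwer-type condition holds, and (ii) the maximal domains are exactly the two deferred acceptance domains and one domain for each Morava $K$-theory, with rational homology and homology modulo each prime included. For the core, all these domains remain distinct when preferences are required to be strict.
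\end{abstract}

\section{Introduction}

The first thing one asks of a solution concept is that it be non-empty. In a many-to-one market, a matching that is acceptable to the workers is ``stable'' if no firm can do better by keeping some of its employees and adding workers who strictly prefer to join it. It is in the ``core'' if no firm can do better with such workers alone. \citet{BJNO} compare these notions, and their strong and super versions, when firms have responsive preferences with indifferences. They show that the core contains the stable set, possibly properly, and they ask what happens when responsiveness is replaced by substitutability. Their strong and super notions can be empty even in one-to-one markets. This leaves the stable set and the core, and the question of how far preferences can be enlarged before these two become empty.

For stability with strict preferences the answer is classical: substitutability is sufficient, and no other preference can be added \citep{KC,Roth,HK}. In this paper we answer the question for arbitrary weak orders, both for stability and for the core. We consider domains that are closed under renaming workers and are ``rich'', which holds whenever they contain the strict substitutable preferences. A domain ``guarantees'' a solution if the solution is non-empty in every finite market whose firms have preferences in the domain.

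Theorem \ref{thm:three} says that a rich domain can guarantee either solution for only three reasons. The first is that every firm can face growing pools of applicants without recalling a rejected worker. The second is that every firm can face shrinking pools without withdrawing an offer. These are the two deferred acceptance algorithms. The third reason is topological: the firms' decisions satisfy a version of Brouwer's theorem. It applies to firms that can follow neither algorithm, including one with only five candidates.

Theorem \ref{thm:max} lists all the maximal rich domains. Two come from deferred acceptance. The others correspond one-to-one to the Morava $K$-theories, a countable family of homology theories in which we include rational homology and homology modulo each prime. The arithmetic is visible in markets. For each prime there is a preference that can be used by any number of firms, alongside strict substitutable firms, without losing stable matchings, and the preferences of two different primes cannot be combined in this way. Theorem \ref{thm:strict} shows that for the core the entire list survives when preferences are strict. So in the strict model, stability has one maximal rich domain and the core has infinitely many.

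Existence with indifferences goes back to \citet{GS}, by breaking ties. \citet{Sot} defines substitutability for weak orders by two conditions, one for growing pools and one for shrinking pools. \citet{CKK} prove existence for substitutable choice correspondences, and \citet{BIK} study the subclass of path-independent correspondences. \citet{Kam} extends the results of \citet{BJNO} to matroid constraints. In other directions, \citet{BBK} relax path independence for single-valued choice, and \citet{GJMNO} give a maximal domain for pairwise stability with contracts. We know of no earlier classification of the maximal domains for arbitrary weak orders, or for the core.

Several of our tools are borrowed. The monotone fixed-point description of matching is that of \citet{Fle} and \citet{HM}, and the sufficiency of the first two reasons is the usual one-sided iteration \citep{Smi,CKK}. Building circuits out of matching markets goes back to \citet{MS}. The passage from monotone maps to Brouwer's theorem by interpolation appears in \citet{EPRY}, and our topological condition says that a certain map is universal in the sense of \citet{Hol}. Theorem \ref{thm:three} has an elementary proof. Theorems \ref{thm:max} and \ref{thm:strict} also use the nilpotence and periodicity theorems of \citet{DHS} and \citet{HS}.

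Section \ref{sec:prelim} presents the model and the conditions on preferences. Section \ref{sec:results} contains the results and their proofs. Section \ref{sec:concl} closes with some open questions.

\section{Preliminaries}\label{sec:prelim}

A \emph{market} consists of a finite set $F$ of firms, a finite set $W$ of workers, and their preferences. Worker $w$ has a weak order $R_w$ on $F\cup\{\emptyset\}$. Firm $f$ has a set $E_f\subseteq W$ of \emph{candidates} and a weak order $R_f$ on $2^W$ in which every set not contained in $E_f$ is worse than $\emptyset$. We identify $R_f$ with its restriction to $2^{E_f}$. A quota is expressed by ranking large sets below $\emptyset$. The strict part of $R_a$ is $P_a$. A \emph{matching} $\mu$ assigns to each worker $w$ an element $\mu(w)\in F\cup\{\emptyset\}$, and $\mu(f)=\{w:\mu(w)=f\}$. We write $[n]=\{1,\dots,n\}$ and use $\#$ for cardinality.

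\subsection{Stability, core, and domains}

Let $B_f(\mu)=\{w: fP_w\mu(w)\}$.

\begin{definition}
Let $\mu$ be a matching with $\mu(w)R_w\emptyset$ for each $w\in W$. It is
\begin{enumerate}[(i)]
\item \textbf{stable} if $\mu(f)R_fT$ for each $f\in F$ and each $T\subseteq\mu(f)\cup B_f(\mu)$;
\item in the \textbf{core} if $\mu(f)R_fT$ for each $f\in F$ and each $T\subseteq B_f(\mu)$.
\end{enumerate}
These two sets of matchings are denoted by $\cS$ and $\cC$. The letter $\cX$ stands for either.
\end{definition}

For responsive preferences, (i) amounts to individual rationality and the absence of blocking pairs. Condition (ii) describes the matchings that no coalition can strictly improve upon for all its members. Indeed, such a coalition contains either a worker who prefers to be unemployed or a firm $f$ whose new team lies in $B_f(\mu)$, and conversely each of these yields such a coalition. Clearly $\cS\subseteq\cC$.

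A \emph{domain} $\cD$ is a set of firms' preferences, on finite candidate sets of any size, that is closed under renaming the candidates. It \textbf{guarantees} $\cX$ if $\cX\ne\emptyset$ in every market in which all firms have preferences in $\cD$. It is \textbf{maximal} for $\cX$ if it guarantees $\cX$ and no larger domain does.

A strict preference is \emph{substitutable} if the set of workers left out of the best subset of $A$ grows with $A$. We need two special cases. A \emph{quota-one} preference ranks the singletons strictly above $\emptyset$ and all larger sets below $\emptyset$. A \emph{splitter} has candidates $a,b_1,b_2,b_3$. It ranks $\{a\}$ first, then the subsets of $\{b_1,b_2,b_3\}$ by decreasing size, and then all other sets.

\begin{definition}
A domain is \textbf{rich} if it contains the strict quota-one preferences and a strict splitter.
\end{definition}

\subsection{Ascending, descending, and essential schemes}

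Let $R$ be a preference with candidate set $E$. A pair $(A,Z)$ with $Z\subseteq A\subseteq E$ records a pool of applicants $A$ and the set $Z$ of those rejected. The pairs allowed by our two solutions form the sets
\begin{align*}
\Gamma^{\cS}(R)&=\{(A,Z): (A\setminus Z)\,R\,T\text{ for each }T\subseteq A\},\\
\Gamma^{\cC}(R)&=\{(A,Z): (A\setminus Z)\,R\,T\text{ for each }T\subseteq Z\}.
\end{align*}
We order them by inclusion in both coordinates and put $p(A,Z)=A$.

More generally, a \textbf{scheme} is a finite partially ordered set $\Gamma$ of \emph{states}, with a finite set $N$ and a monotone (order-preserving) map $p:\Gamma\to2^N$. We call $p(\gamma)$ the \emph{input} of $\gamma$. A product of schemes has the product order and the disjoint union of the sets $N$. Products are always finite, and factors may be repeated. The scheme $\bI$ is $2^{[1]}$ with the identity map. It equals $\Gamma^\cX(R)$ for a quota-one preference with one candidate.

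Let $|\Gamma|$ be the space of lotteries on $\Gamma$ whose support is a chain. It is a compact polyhedron. Let $|p|:|\Gamma|\to[0,1]^N$ assign to a lottery the probabilities of the events $i\in p(\gamma)$.

\begin{definition}
A scheme $\Gamma$ is
\begin{enumerate}[(i)]
\item \textbf{ascending} if there is $U\subseteq\Gamma$ with $p(U)=2^N$ such that, for each $\gamma\in U$ and $x\supseteq p(\gamma)$, some $\gamma'\in U$ satisfies $\gamma'\ge\gamma$ and $p(\gamma')=x$;
\item \textbf{descending} if the same holds with $x\subseteq p(\gamma)$ and $\gamma'\le\gamma$;
\item \textbf{essential} if for each continuous $\psi:|\Gamma|\to[0,1]^N$ there is $z$ with $\psi(z)=|p|(z)$.
\end{enumerate}
\end{definition}

Conditions (i) and (ii) are what a firm needs in order to take part in worker-proposing and in firm-proposing deferred acceptance, respectively. Substitutability in the sense of \citet{Sot} says that both hold with $U=\Gamma^\cS(R)$. When $\Gamma=2^N$ and $p$ is the identity, (iii) is Brouwer's theorem.

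\begin{example}\label{ex}
A firm has two senior candidates $s_1,s_2$ and three junior candidates $1,2,3$. It always hires the available seniors. If some junior is missing, hiring everybody is optimal. Suppose all juniors are available. If $s_i$ is the only available senior, the firm rejects exactly junior $i$. If both seniors or neither are available, its optimal rejection sets are
\[
\{1\},\quad\{1,3\},\quad\{3\},\quad\{2,3\},\quad\{2\}.
\]
Formula \eqref{eq:utility} below gives a preference $R$ with these choices. The scheme $\Gamma^\cS(R)$ is not ascending, because none of the five sets is contained in both $\{1\}$ and $\{2\}$. It is not descending, because none contains both. We will see that stable matchings exist nevertheless. \hfill$\Diamond$
\end{example}

\subsection{Morava $K$-theories}

This subsection is not needed for Theorem \ref{thm:three}. Let $\fK$ consist of rational homology $H\mathbb Q$, homology $H\mathbb F_\ell$ modulo each prime $\ell$, and the Morava $K$-theories $K(\ell,m)$ for each prime $\ell$ and integer $m\ge1$. The last are generalized homology theories with coefficients $\mathbb F_\ell[v,v^{-1}]$, where $v$ has degree $2(\ell^m-1)$. Homology of a single space is always reduced. We use the following facts, for which \citet{Rav} is a general reference. In them, $\varphi$ is a map of finite spectra, that is, a stable map between finite complexes.

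\begin{enumerate}[(F1)]
\item The coefficients of each $K\in\fK$ form a graded field. On finite spectra, $K_*$ turns smash products into tensor products and Spanier--Whitehead duals into duals.

\item If $K_*\varphi=0$ for all $K\in\fK$, then some smash power of $\varphi$ is stably null.\footnote{\citet[Theorem 3(iii)]{HS} prove this after localizing at any one prime. Since $H\mathbb Q_*\varphi=0$, the map $\varphi$ has finite order, so it is already null at all but finitely many primes. A single smash power is therefore null at every prime, and hence null.}

\item For all but finitely many $\ell$, the theories $H\mathbb F_\ell$ and $H\mathbb Q$ agree on whether $\varphi$ induces zero. For all but finitely many pairs $(\ell,m)$, so do $K(\ell,m)$ and $H\mathbb F_\ell$.\footnote{The first statement follows from universal coefficients. The second follows from the Atiyah--Hirzebruch spectral sequence, once $2(\ell^m-1)$ exceeds the range of dimensions of the cells.}

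\item For each $(\ell,m)$ there is a finite spectrum $X$ whose homology is non-zero exactly for $H\mathbb F_\ell$ and for $K(\ell,j)$ with $j\ge m$. There is a map from a suspension of $X$ to $X$ that is non-zero for $K(\ell,m)$ and zero for every other member of $\fK$ (\citealp{Mit}; \citealp[Theorem 9]{HS}).
\end{enumerate}

For a scheme with $\#N=n$, let $\partial\Gamma$ be the inverse image under $|p|$ of the boundary of the cube. Collapsing boundaries gives a pointed map
\[
e(\Gamma):|\Gamma|/\partial\Gamma\longrightarrow[0,1]^n/\partial[0,1]^n=S^n.
\]

\begin{definition}
For $K\in\fK$, a scheme $\Gamma$ is \textbf{$K$-essential} if $K_*e(\Gamma)\ne0$.
\end{definition}

Let $\cG_\up$, $\cG_\dn$ and $\cG_K$ be the classes of ascending, descending and $K$-essential schemes. For $\tau\in\{\up,\dn\}\cup\fK$, define the domain
\[
\cD^\cX_\tau=\{R:\Gamma^\cX(R)\in\cG_\tau\}.
\]

We also use two standard facts about ordered sets. Monotone maps that are pointwise comparable induce homotopic maps on lotteries. Taking marginals is a homeomorphism $|\Gamma\times\Delta|\cong|\Gamma|\times|\Delta|$. In particular, $e(\Gamma\times\Delta)=e(\Gamma)\wedge e(\Delta)$, and $e(\Gamma\times\bI)$ is the suspension of $e(\Gamma)$.

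\section{Results}\label{sec:results}

\subsection{From markets to schemes}

A \emph{feedback} on a scheme $\Gamma$ is a monotone map $g:\Gamma\to2^N$. We think of $g(\gamma)$ as the input that the rest of the market prescribes. A state is \emph{fixed} if $g(\gamma)=p(\gamma)$. A feedback with no fixed state \emph{refutes} $\Gamma$. The empty scheme is refutable, and so is any product with a refutable factor. A class of schemes is \textbf{safe} if it contains $\bI$ and no product of its members is refutable.

A monotone map into $2^N$ defined on part of an ordered set always has a monotone extension: assign to each point the union of the values at or below it. We use this repeatedly.

\begin{proposition}\label{prop:market}
A rich domain $\cD$ guarantees $\cX$ if and only if $\{\Gamma^\cX(R):R\in\cD\}$ is safe. If it is not safe, then $\cX=\emptyset$ in some market on $\cD$ in which workers have strict preferences.
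\end{proposition}

\begin{proof}
First, assume that the class is safe and take a market on $\cD$. Break the workers' ties. Let the list of $w$ consist, in order, of the firms that she now ranks above $\emptyset$ and for which she is a candidate. On $\prod_f\Gamma^\cX(R_f)$, prescribe to $f$ the input
\[
\{w: f\text{ is on the list of }w,\text{ and }w\in Z_{f'}\text{ for each earlier }f'\text{ on that list}\}.
\]
This is a feedback, so it has a fixed state $(A_f,Z_f)_{f\in F}$. Let $\mu(f)=A_f\setminus Z_f$. Then each worker is matched to the first firm on her list that does not reject her, if there is one, and to no other firm. Hence $B_f(\mu)\cap E_f\subseteq Z_f$, and $\mu\in\cX$.

Next, assume that $g$ refutes $\prod_i\Gamma^\cX(R_i)$ with $R_i\in\cD$. Create one firm for each factor, with disjoint candidate sets whose union is $E$. Write a state of the product as a pair $(A,Z)$ of subsets of $E$, and extend $g$ monotonically to all pairs. The extension is computed by a circuit made of constants and of OR, AND and COPY gates, in which each wire enters at most one gate. A COPY gate has one input and two outputs.

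Close the circuit as follows. For each $w\in E$, send the output ``$w\in g(A,Z)$'' to a new COPY gate. Connect its first output to the input ``$w\in A$'' and its second output to the input ``$w\in Z$''. By inserting OR gates with a constant $0$, we may assume that no wire enters the gate it leaves.

Now turn each wire into a worker and each gate into a group of firms. Below, $a,b$ are input wires, $o,o'$ are output wires, and ``$h:a,b$'' is a quota-one firm that ranks its candidates in the order shown.
\begin{itemize}
\item The constant $1$ has no firm. The constant $0$ has the firm $h:o$.
\item OR has the firm $h:a,b,o$.
\item AND has the firms $h:a,b$ and $h':b,o$. Worker $b$ prefers $h$ to $h'$.
\item COPY has a splitter $s$ whose candidates are $a$ and three new workers $b_1,b_2,b_3$, and the firms
\[
h_1:b_1,b_2,b_3,\qquad h_2:b_1,b_2,b_3,o,\qquad h_3:b_1,b_2,b_3,o'.
\]
Each $b_j$ has the list $s,h_1,h_2,h_3$.
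\end{itemize}
A wire lists the firms for which she is a candidate, first in the gate she leaves and then in the gate she enters. The second output of the new COPY gate of $w\in E$ is worker $w$ herself, and she lists her original firm between these two groups. Unlisted firms are unacceptable.

Suppose $\mu\in\cX$, so that $\mu\in\cC$. Say that a worker \emph{applies} to a listed firm if she is not employed earlier on her list. A wire enters a gate with value $1$ if she is not employed earlier, and leaves a gate with value $1$ if she is not employed in it. Each quota-one firm employs its best applicant, so the constants, OR and AND compute correctly. If $a$ applies to a splitter, it employs $a$ alone, and $b_1,b_2,b_3$ displace both $o$ and $o'$. Otherwise the splitter employs at least two of the $b_j$, since it would prefer the rejected ones if it did not. The remaining one is absorbed by $h_1$. Thus COPY also computes correctly.

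Let $A$ be the set of workers in $E$ who apply to their original firm, and let $Z$ be those among them who are not employed there. Since $\mu\in\cX$, the pair $(A,Z)$ is a state of the product. Worker $w$ leaves her COPY gate with value $1$ exactly when $w\in A$, and goes on with value $1$ exactly when $w\in Z$. The circuit therefore gives $A=g(A,Z)$, a contradiction.
\end{proof}

One scheme can often do the work of another. Say that $\Delta$ \textbf{simulates} $\Gamma$ if there are monotone maps
\[
G:2^{N_\Gamma}\times\Delta\to2^{N_\Delta}
\quad\text{and}\quad
r:\{(x,\delta):p(\delta)=G(x,\delta)\}\to\Gamma
\]
such that $p(r(x,\delta))=x$.

\begin{lemma}\label{lem:sim}
If $\Delta$ simulates $\Gamma$ and $\Gamma\times C$ is refutable, then $\bI^n\times\Delta\times C$ is refutable, where $n=\#N_\Gamma$. Consequently, a safe class remains safe when a scheme simulated by one of its members is added.
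\end{lemma}

\begin{proof}
Let $g$ refute $\Gamma\times C$. In state $(x,\delta,c)$, prescribe $G(x,\delta)$ to $\Delta$, and prescribe to $\bI^n\times C$ a monotone extension of $g(r(x,\delta),c)$. If $(x,\delta,c)$ were fixed, then $(r(x,\delta),c)$ would be fixed for $g$. For the second statement, replace the copies of $\Gamma$ one at a time.
\end{proof}

\subsection{Three reasons for existence}

The \emph{dual} $\Gamma^*$ of a scheme reverses the order and replaces $p(\gamma)$ by its complement. Duality preserves products and refutability, and it exchanges ascending and descending schemes. The following two schemes are dual to each other up to isomorphism. Their states are pairs of subsets of $\{1,2\}$, ordered by inclusion, and $p(x,y)=x$:
\begin{align*}
\bT&=\{(x,y): y\ne\{1,2\},\text{ and }y=x\text{ if }\#x=1\},\\
\bT^*&=\{(x,y): y\ne\emptyset,\text{ and }y=x\text{ if }\#x=1\}.
\end{align*}
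The next lemma is the main step. It shows that a safe class with any one non-descending member can also accommodate $\bT$.

\begin{lemma}\label{lem:T}
Let $\cG$ be safe. If some member of $\cG$ is not descending, then $\cG\cup\{\bT\}$ is safe. If some member is not ascending, then $\cG\cup\{\bT^*\}$ is safe.
\end{lemma}

\begin{proof}
By duality it suffices to prove the first statement. Call a scheme $\Gamma$ \emph{null} if $\Gamma\times C$ is refutable for some product $C$ of members of $\cG$. Call it \emph{nilpotent} if some power of it is null. No member of $\cG$ is nilpotent. Assume that $\cG\cup\{\bT\}$ is not safe, so that $\bT$ is nilpotent. We show that every member of $\cG$ is descending. A \emph{down-set} is a subset that contains everything below each of its elements. We regard it as a scheme by restricting $p$.

\medskip\noindent\textbf{1. A union of two null down-sets is nilpotent.}
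Let $\Gamma=\Gamma_1\cup\Gamma_2$ be such a union. After multiplying by a product of members of $\cG$, we may assume that $\Gamma_i$ is refuted by a feedback $g_i$. Extend $g_i$ by the value $N$ outside $\Gamma_i$. Define
\[
G(\emptyset,\gamma)=\emptyset,\qquad G(\{i\},\gamma)=g_i(\gamma),\qquad G(\{1,2\},\gamma)=N,
\]
and $y(\gamma)=\{i:\gamma\notin\Gamma_i\}$. Both maps are monotone, and $y(\gamma)\ne\{1,2\}$. If $p(\gamma)=G(\{i\},\gamma)$, then $\gamma\notin\Gamma_i$, so $y(\gamma)=\{i\}$. Thus $\Gamma$ simulates $\bT$, with $r(x,\gamma)=(x,y(\gamma))$. By Lemma \ref{lem:sim}, $\Gamma$ is nilpotent.

\medskip\noindent\textbf{2. A finite union of null down-sets is nilpotent.}
The empty union is null. By induction, write $\Gamma=\Gamma_1\cup\Gamma_2$ with down-sets such that $\Gamma_1$ and $\Gamma_2^m$ are null. Then $\Gamma^m=\Gamma_2^m\cup\Delta$, where $\Delta$ is the down-set of tuples with some coordinate in $\Gamma_1$. Take a feedback refuting $\Gamma_1\times C$, extend it to $\Gamma\times C$, and apply it separately in each of the $m$ coordinates. This refutes $\Delta\times C^m$, so $\Delta$ is null. By Step 1, $\Gamma^m$ is nilpotent, and hence so is $\Gamma$.

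\medskip\noindent\textbf{3. A finite union of nilpotent down-sets is nilpotent.}
Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_k$ with each $\Gamma_i^m$ null. Every tuple in $\Gamma^{km}$ has $m$ coordinates in a common $\Gamma_i$. Each choice of $i$ and of these coordinates defines a null down-set, so Step 2 applies.

\medskip
For a state $\gamma$, let $\langle\gamma\rangle$ be the scheme of all states $\gamma'\le\gamma$, with $p(\gamma)$ in place of $N$.

\medskip\noindent\textbf{4. If $\Gamma$ is not nilpotent and $x\subseteq N$, then $\langle\gamma\rangle$ is not nilpotent for some $\gamma$ with $p(\gamma)=x$.}
Otherwise, let $\Delta$ be the union of the sets $\langle\gamma\rangle$ with $p(\gamma)=x$, regarded as a scheme with inputs in $2^x$. By Step 3, some feedback refutes $\Delta^m\times C$, where $C$ is a product of members of $\cG$. Extend it to $\Gamma^m\times C$ by the constant value $(x,\dots,x,N_C)$ outside $\Delta^m\times C$. The extension is monotone, because $\Delta^m\times C$ is a down-set and this value lies above all the others. A fixed state outside $\Delta^m\times C$ would have input $x$ in each of its first $m$ coordinates, and so would lie in $\Delta^m\times C$. Thus there is no fixed state and $\Gamma$ is nilpotent, a contradiction.

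\medskip
Finally, take $\Gamma\in\cG$ and let $U=\{\gamma:\langle\gamma\rangle\text{ is not nilpotent}\}$. Step 4 applied to $\Gamma$ gives $p(U)=2^N$. Applied to $\langle\gamma\rangle$, for $\gamma\in U$ and $x\subseteq p(\gamma)$, it gives $\gamma'\in U$ with $\gamma'\le\gamma$ and $p(\gamma')=x$. Therefore $\Gamma$ is descending.
\end{proof}

Together, $\bT$ and $\bT^*$ produce a number and, approximately, one minus that number. With both at hand, monotone maps can imitate continuous ones.

\begin{lemma}\label{lem:approx}
If $\Gamma$ is not essential, then some product of $\Gamma$ with copies of $\bI$, $\bT$ and $\bT^*$ is refutable.
\end{lemma}

\begin{proof}
We may assume that $\Gamma\ne\emptyset$ and $N=[n]$.

\medskip\noindent\textbf{1. Approximate negation.}
For each power of two $L$ we build a network of copies of $\bT$ and $\bT^*$, with input bits $a,b$ and outputs $\alpha,\beta\in\{0,\dots,L\}$. The outputs, and the input prescribed to each copy, are monotone in $a$, $b$ and the states of the copies. Whenever all copies have their prescribed inputs,
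\begin{equation}\label{eq:neg}
|\alpha+\beta-L|\le1,\qquad\text{and}\qquad(\alpha,\beta)=(La,Lb)\ \text{ if }a\ne b.
\end{equation}
For $L=1$ take $(\alpha,\beta)=(a,b)$. To pass from $L$ to $2L$, add one copy of $\bT$ and one of $\bT^*$ for each $j\in[L]$. Prescribe to both the set $x_j$ that contains $1$ if $\alpha\ge j$ and contains $2$ if $\beta>L-j$. Let $\alpha'$ and $\beta'$ count the new copies whose set $y$ contains $1$ and $2$, respectively. If $\#x_j=1$, the two copies contribute $2$ to $\alpha'+\beta'$. Otherwise they contribute $1$, $2$ or $3$, and this happens for exactly $|\alpha+\beta-L|\le1$ indices $j$. Hence $|\alpha'+\beta'-2L|\le1$. Moreover, $(L,0)$ becomes $(2L,0)$ and $(0,L)$ becomes $(0,2L)$.

\medskip\noindent\textbf{2. A measure of inconsistency.}
By compactness there are a continuous $\psi:|\Gamma|\to[0,1]^n$ and $\eta>0$ with $\|\psi(z)-|p|(z)\|_\infty\ge\eta$ for all $z$. Fix an integer $M>(\#\Gamma+1)/\eta$ and give $\Lambda=[M]\times\Gamma$ the product order. Consider vectors $t$ with one coordinate $t_{\lambda\lambda'}\in[0,1]$ for each ordered pair of incomparable elements of $\Lambda$. Put
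\[
\omega_\lambda(t)=\max\{0,\ 3\min_{\lambda'}t_{\lambda\lambda'}-2\},
\]
where an empty minimum equals $1$. Let $\Omega$ be the compact set of vectors $t$ such that $\max_\lambda\omega_\lambda(t)=1$ and the support of $\omega(t)$ is a chain.

For $t\in\Omega$, let $\zeta(t)\in|\Gamma|$ give $\gamma$ a probability proportional to $\sum_\theta\omega_{(\theta,\gamma)}(t)$. Let $c(t)=\psi(\zeta(t))$ and $s_{\theta i}(t)=\theta/M+c_i(t)-1$. With $s^+$ and $s^-$ denoting positive and negative parts, define the continuous functions
\[
d_\theta(t)=\min_{\gamma\in\Gamma}\Big[1-\omega_{(\theta,\gamma)}(t)+\sum_{i\in p(\gamma)}s_{\theta i}(t)^-+\sum_{i\notin p(\gamma)}s_{\theta i}(t)^+\Big]\ge0 .
\]

We claim that $\max_\theta d_\theta(t)>0$. Otherwise, for each $\theta$ choose $\gamma_\theta$ at which the bracket is zero. The $M$ elements $(\theta,\gamma_\theta)$ have weight $1$. A chain in $\Lambda$ has fewer than $M+\#\Gamma$ elements, so the remaining weights add up to at most $\#\Gamma$. Also, $i\in p(\gamma_\theta)$ if $\theta>M(1-c_i(t))$, and $i\notin p(\gamma_\theta)$ if $\theta<M(1-c_i(t))$. So the number of $\theta$ with $i\in p(\gamma_\theta)$ is within $1$ of $Mc_i(t)$. It follows that
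\[
\big\||p|(\zeta(t))-c(t)\big\|_\infty\le(\#\Gamma+1)/M<\eta,
\]
a contradiction. By compactness, there is $\varepsilon>0$ with $\max_\theta d_\theta\ge\varepsilon$ on $\Omega$.

\medskip\noindent\textbf{3. Monotone approximation.}
Let $\delta=\varepsilon/(2n+4)$. For a large power of two $L\ge4$, there are nondecreasing functions $\hat c_i,\hat d_\theta$ of $t$ that are within $\delta$ of $c_i,d_\theta$ at each $t\in\Omega$ satisfying
\begin{equation}\label{eq:bal}
|t_{\lambda\lambda'}+t_{\lambda'\lambda}-1|\le1/L\quad\text{for all incomparable }\lambda,\lambda'.
\end{equation}
To see this, approximate each function on $\Omega$ within $\delta/2$ by a polynomial. Then add $\kappa\sum(t_{\lambda\lambda'}+t_{\lambda'\lambda}-1)$, where $\kappa$ bounds the partial derivatives of the polynomial on the cube of all vectors $t$. The result is nondecreasing on that cube. Under \eqref{eq:bal}, the added term is at most $\delta/2$ in absolute value once $L$ is large.

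\medskip\noindent\textbf{4. The feedback.}
Take $\Gamma$, with state $\gamma$, and $M-1$ copies of $\bI$. Let $\theta$ be one plus the number of these copies that are in their top state. For each unordered incomparable pair $\{\lambda,\lambda'\}$ take a network from Step 1. Its input bits indicate whether $(\theta,\gamma)\ge\lambda$ and whether $(\theta,\gamma)\ge\lambda'$, and its outputs define $t_{\lambda\lambda'}=\alpha/L$ and $t_{\lambda'\lambda}=\beta/L$. Prescribe to $\Gamma$ the input
\[
\{i:\theta/M+\hat c_i(t)>1\}.
\]
Prescribe the top input to the $j$th copy of $\bI$ exactly when $\hat d_{\theta'}(t)>\varepsilon/2$ for some $\theta'>j$. All these prescriptions are monotone.

Suppose there is a fixed state. By \eqref{eq:neg}, condition \eqref{eq:bal} holds and $\omega_{(\theta,\gamma)}(t)=1$. Since $1+1/L<4/3$, incomparable elements cannot both have positive weight. Thus $t\in\Omega$. Some $\theta'$ has $\hat d_{\theta'}(t)\ge\varepsilon-\delta>\varepsilon/2$, and the copies of $\bI$ force $\theta$ to be the largest $\theta'$ with $\hat d_{\theta'}(t)>\varepsilon/2$. Hence $d_\theta(t)>\varepsilon/2-\delta=(n+1)\delta$. On the other hand, $\gamma$ has its prescribed input, so $s_{\theta i}(t)\ge-\delta$ for $i\in p(\gamma)$ and $s_{\theta i}(t)\le\delta$ for $i\notin p(\gamma)$. This gives $d_\theta(t)\le n\delta$, a contradiction.
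\end{proof}

\begin{theorem}\label{thm:three}
A class $\cG$ of schemes containing $\bI$ is safe if and only if at least one of the following holds:
\begin{enumerate}[(i)]
\item all its members are ascending;
\item all its members are descending;
\item all products of its members are essential.
\end{enumerate}
Hence, for $\cX\in\{\cS,\cC\}$, a rich domain $\cD$ guarantees $\cX$ if and only if $\{\Gamma^\cX(R):R\in\cD\}$ satisfies (i), (ii) or (iii).
\end{theorem}

\begin{proof}
First, we prove sufficiency. Let $g$ be a feedback on a product $\Gamma$ of members of $\cG$. Under (i), $\Gamma$ is ascending, with $U$ the product of the sets given by the definition. Choose $\gamma_0\in U$ with empty input, and then $\gamma_{k+1}\in U$ with $\gamma_{k+1}\ge\gamma_k$ and input $g(\gamma_k)$. This is possible because $p(\gamma_k)\subseteq g(\gamma_k)$ by induction. The inputs eventually stop growing, which gives a fixed state. Case (ii) is dual.

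Under (iii), define $|g|$ in the same way as $|p|$. There is a lottery $z$ with $|g|(z)=|p|(z)$. Let $\gamma$ be the least element of its support. The coordinates of $|p|(z)$ that equal $1$ are those in $p(\gamma)$, and the coordinates of $|g|(z)$ that equal $1$ are those in $g(\gamma)$. So $\gamma$ is fixed.

Next, assume that $\cG$ is safe and that (i) and (ii) fail. Two applications of Lemma \ref{lem:T} show that $\cG\cup\{\bT,\bT^*\}$ is safe. Lemma \ref{lem:approx} then gives (iii). The statement about domains follows from Proposition \ref{prop:market}.
\end{proof}

\subsection{The maximal domains}

Condition (iii) concerns all the firms together. We now replace it by conditions on one firm at a time.

\begin{lemma}\label{lem:cover}
Each of the classes $\cG_\up$, $\cG_\dn$ and $\cG_K$, $K\in\fK$, is safe, and every safe class is contained in one of them.
\end{lemma}

\begin{proof}
We first relate essential schemes to the maps $e(\Gamma)$.

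\medskip\noindent\textbf{1. If $\Gamma$ is not essential, then $e(\Gamma)$ is null-homotopic.}
Let $\psi$ differ from $|p|$ everywhere. After a small perturbation, $\psi$ takes values in the interior of the cube. Let $\rho(z)$ be the point where the ray from $\psi(z)$ through $|p|(z)$ meets the boundary. Then $\rho=|p|$ on $\partial\Gamma$, and the straight-line homotopy from $|p|$ to $\rho$ contracts $e(\Gamma)$.

\medskip\noindent\textbf{2. If $e(\Gamma)$ is null-homotopic, then $\Gamma\times\bI$ is not essential.}
Consider $\phi=|p|\times\mathrm{id}:|\Gamma|\times[0,1]\to[0,1]^{n+1}$. The inverse image of the boundary is
\[
Q=(\partial\Gamma\times[0,1])\cup(|\Gamma|\times\{0,1\}).
\]
Let $q:\partial[0,1]^{n+1}\to S^n$ collapse everything outside the interior of the top face. It is a homotopy equivalence. On $Q$, the map $q\phi$ is given by $e(\Gamma)$ on $|\Gamma|\times\{1\}$ and is constant elsewhere. So the null-homotopy extends it to $|\Gamma|\times[0,1]$. By the homotopy extension property, $\phi|_Q$ then extends to a map $\rho$ from $|\Gamma|\times[0,1]$ to the boundary of the cube. If $\phi(z)=(1,\dots,1)-\rho(z)$, then $z\in Q$, so $\phi(z)=\rho(z)$ is the center of the cube. This is impossible, which proves the claim.

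\medskip
By (F1), $\cG_K$ is closed under products. It contains $\bI$, and its members are essential by Step 1. So all the listed classes are safe by Theorem \ref{thm:three}.

Now let $\cG$ be safe and contained in neither $\cG_\up$ nor $\cG_\dn$. For a product $\Gamma$ of its members, let $V(\Gamma)=\{K\in\fK:\Gamma\in\cG_K\}$. By (F1), $V(\Gamma\times\Delta)=V(\Gamma)\cap V(\Delta)$. All products $\Gamma^j\times\bI^k$ are essential by Theorem \ref{thm:three}. By Step 2, no smash power of $e(\Gamma)$ is stably null. Hence $V(\Gamma)\ne\emptyset$ by (F2).

Suppose that no $K$ belongs to all the sets $V(\Gamma)$. Choose $\Gamma$ with $H\mathbb Q\notin V(\Gamma)$. By (F3), $V(\Gamma)$ contains only finitely many of the theories $H\mathbb F_\ell$. Multiplying $\Gamma$ by finitely many schemes removes them. By (F3) again, the resulting set $V$ is finite, and finitely many further factors make it empty. This contradiction shows that $\cG\subseteq\cG_K$ for some $K$.
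\end{proof}

It remains to separate these classes by actual preferences. Let $n\ge2$ and let $J\supseteq[n]$ be finite. Let $Y,Y'$ be non-empty families of subsets of $J$, each closed under taking non-empty subsets. Put $Y_\emptyset=Y$ and $Y_{[n]}=Y'$. For any other $x\subseteq[n]$, let $Y_x$ consist of the non-empty subsets of $x$. Define the scheme
\[
\Gamma(Y,Y')=\{(x,y):x\subseteq[n],\ y\in Y_x\},
\]
ordered by inclusion, with $p(x,y)=x$. Let $\Sigma$ be the family of non-empty proper subsets of $[n]$. We identify a simplicial complex with its family of non-empty faces, so $\Sigma$ is a sphere of dimension $n-2$.

\begin{lemma}\label{lem:kernel}
Let $Y$ be a simplicial complex containing $\Sigma$, and let $K\in\fK$. Then $\Gamma(Y,Y)$ is $K$-essential if and only if $K_*(\Sigma)\to K_*(Y)$ has a non-zero kernel.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(Y,Y)$. Let $Q_0$ and $Q_1$ be the spaces of lotteries in $|\Gamma|$ supported on states with $x\ne[n]$ and with $x\ne\emptyset$, respectively. Then $\partial\Gamma=Q_0\cup Q_1$. Put $Q_{01}=Q_0\cap Q_1$.

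The projection $(x,y)\mapsto y$ is a homotopy equivalence from each of $|\Gamma|$, $Q_1$ and $Q_0$ to $Y$. For the first two use $(x,y)\le([n],y)$, and for the third use $(x,y)\ge(\emptyset,y)$. On $Q_{01}$ we have $(x,y)\le(x,x)$, so $p$ is a homotopy equivalence onto $\Sigma$. Since $y\subseteq x$ there, these equivalences identify the inclusion $Q_{01}\to Q_0$, up to homotopy, with $\Sigma\to Y$.

Consider the maps given by the boundary of a triple, excision, and the boundary of a pair:
\[
K_*(|\Gamma|,\partial\Gamma)\longrightarrow K_{*-1}(\partial\Gamma,Q_1)\cong K_{*-1}(Q_0,Q_{01})\longrightarrow K_{*-2}(Q_{01}).
\]
The first is an isomorphism, because $Q_1\to|\Gamma|$ is a homotopy equivalence. So the image of the composite is the kernel of $K_{*-2}(Q_{01})\to K_{*-2}(Q_0)$. For the cube itself, the analogues of $Q_0$ and $Q_1$ are contractible and meet in $\Sigma$, so the corresponding composite is an isomorphism. The map $|p|$ commutes with these composites and is an equivalence on $Q_{01}$. Hence $K_*e(\Gamma)\neq0$ exactly when the kernel is non-zero.
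\end{proof}

\begin{lemma}\label{lem:sep}
For any distinct $\tau,\tau'\in\{\up,\dn\}\cup\fK$, some scheme $\Gamma(Y,Y')$ belongs to $\cG_\tau\setminus\cG_{\tau'}$. Moreover, each $\cG_\tau$ contains every scheme simulated by one of its members.
\end{lemma}

\begin{proof}
We distinguish three cases.

\medskip\noindent\textbf{1. $\tau\in\{\up,\dn\}$.}
Take $n=2$, $\Sigma^-=\Sigma\cup\{\emptyset\}$ and $\Sigma^+=\Sigma\cup\{\{1,2\}\}$. Then $\bT=\Gamma(\Sigma^-,\Sigma^-)$ and $\bT^*=\Gamma(\Sigma^+,\Sigma^+)$. Let $\Delta=\Gamma(\Sigma^-,\Sigma)$. The set $U$ formed by $(\emptyset,\emptyset)$ and the states of $\Delta$ with non-empty input shows that $\Delta$ and $\bT$ are ascending. Thus $\bT^*$ is descending. It also belongs to every $\cG_K$ by Lemma \ref{lem:kernel}.

In the state $((x,y),(x',y'))$ of $\Delta\times\bT^*$, prescribe $y'$ to $\Delta$. Prescribe to $\bT^*$ the set obtained from $y$ by exchanging $1$ and $2$. In a fixed state, $x=y'\ne\emptyset$, so $y$ is a singleton and $x'$ is the other singleton. But then $y=x=y'=x'$, a contradiction. So no safe class contains both $\Delta$ and $\bT^*$, and $\Delta$ belongs only to $\cG_\up$. Duality preserves each $\cG_K$, since it merely reflects the cube. Hence $\Delta^*\cong\Gamma(\Sigma,\Sigma^+)$ belongs only to $\cG_\dn$.

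\medskip\noindent\textbf{2. $\tau\in\fK$ and $\tau'\in\{\up,\dn\}$.}
Take $n=2$ and let $Y$ be the path with edges $\{1,3\}$ and $\{2,3\}$. Since $Y$ is contractible, $\Gamma(Y,Y)$ belongs to every $\cG_K$. It is neither ascending nor descending, as in Example \ref{ex}.

\medskip\noindent\textbf{3. $\tau=K$ and $\tau'=K'$ belong to $\fK$.}
There is a map $\varphi:X\to X'$ of finite spectra with $K_*\varphi\ne0$ and $K'_*\varphi=0$. If $K=H\mathbb Q$, take the self-map of the sphere whose degree is the prime of $K'$. If $K=K(\ell,m)$, take the map in (F4). If $K=H\mathbb F_\ell$, take the identity of the spectrum in (F4), with $m$ large.

By (F1), the adjoint map from $X\wedge DX'$ to the sphere has the same two properties, where $DX'$ is the dual of $X'$. After enough suspensions it is represented by a map from a finite complex to $\Sigma$, for some $n$. Replace that map by a simplicial approximation and let $Y\supseteq\Sigma$ be its simplicial mapping cone. In each homology theory, the kernel of the map induced by $\Sigma\to Y$ is the image of the attaching map. By Lemma \ref{lem:kernel}, $\Gamma(Y,Y)\in\cG_K\setminus\cG_{K'}$.

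\medskip
Finally, let a member of $\cG_\tau$ simulate $\Gamma$. By Lemmas \ref{lem:sim} and \ref{lem:cover}, $\cG_\tau\cup\{\Gamma\}\subseteq\cG_{\tau'}$ for some $\tau'$. The three cases force $\tau'=\tau$.
\end{proof}

Call two schemes \emph{equivalent} if each simulates the other. By Lemma \ref{lem:sep}, equivalent schemes belong to the same classes $\cG_\tau$. Part (ii) of the next lemma shows that the slack between the core and the stable set can replace indifferences.

\begin{lemma}\label{lem:real}\mbox{}
\begin{enumerate}[(i)]
\item Each $\Gamma(Y,Y')$ is equivalent to $\Gamma^\cS(R)$ for some preference $R$.
\item For each preference $R$, the scheme $\Gamma^\cS(R)$ is equivalent to $\Gamma^\cC(P)$ for some strict preference $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The candidates are seniors $s_1,\dots,s_n$ and the set $J$ of juniors. Write a set of candidates as $(x,T)$, where $x\subseteq[n]$ indexes the seniors and $T\subseteq J$. Let $R$ be represented by
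\begin{equation}\label{eq:utility}
u(x,T)=(\#J+2)\,\#x+
\begin{cases}
\#J+1&\text{if }J\setminus T\in Y_x,\\
\#T&\text{otherwise.}
\end{cases}
\end{equation}
Every optimal choice includes all available seniors. From the pool $(x,J)$, the optimal rejection sets are exactly the members of $Y_x$. So $\Gamma^\cS(R)$ simulates $\Gamma(Y,Y')$: given $x$, prescribe the pool $(x,J)$ and read off the rejected set.

From a pool $(x,T)$ with $T\ne J$, it is optimal to reject nobody. This is clear if $J\setminus T\in Y_x$. Otherwise no superset of the non-empty set $J\setminus T$ is in $Y_x$, so the firm simply wants as many juniors as possible. Thus $\Gamma(Y,Y')$ simulates $\Gamma^\cS(R)$. Given the pool $(x,T)$, prescribe $x$. In state $(x,y)$, reject $y$ if $T=J$ and nobody otherwise. This rule is monotone.

\medskip
(ii) Let $E$ be the candidate set of $R$. The new candidates are two \emph{clones} $(w,1),(w,2)$ of each \emph{type} $w\in E$, and two \emph{managers} $o_1,o_2$. A team is \emph{proper} if it has exactly one manager and at most one clone of each type. Let $P$ rank the proper teams first, then the other non-empty teams with at most one manager, then $\emptyset$, and then the teams with both managers. Proper teams are compared by applying $R$ to their sets of types. In case of indifference, a team with $o_1$ beats a team with $o_2$. All remaining ties are broken arbitrarily.

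First, $\Gamma^\cC(P)$ simulates $\Gamma^\cS(R)$. Given $x\subseteq E$, prescribe the pool $A=(x\times\{1,2\})\cup\{o_1,o_2\}$, and let $(A,Z)\in\Gamma^\cC(P)$. The team $A\setminus Z$ is at least as good as $\emptyset$, so $Z$ contains a manager. That manager alone is a proper team, so $A\setminus Z$ is proper. Then $Z$ contains a manager and a clone of every type in $x$. Hence the types in $A\setminus Z$ form an $R$-optimal subset of $x$. The types left out are those with both clones in $Z$, and this set is monotone in $Z$.

Next, $\Gamma^\cS(R)$ simulates $\Gamma^\cC(P)$. Given a pool $A$, prescribe the set $x$ of types present in it, and let $(x,Z)\in\Gamma^\cS(R)$. If $A$ does not contain both managers, reject nobody. This is allowed because $A$ is at least as good as $\emptyset$. Otherwise reject
\[
\{o_2\}\cup\{(w,i)\in A:w\in Z\}\cup\{(w,2):(w,1),(w,2)\in A\}.
\]
The team hired is proper, contains $o_1$, and has the optimal set of types $x\setminus Z$. It therefore beats every team of rejected candidates. The rejected set is monotone in $A$ and $Z$.
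\end{proof}

\begin{theorem}\label{thm:max}
Let $\cX\in\{\cS,\cC\}$. A rich domain guarantees $\cX$ if and only if it is contained in one of the domains
\[
\cD^\cX_\up,\qquad\cD^\cX_\dn,\qquad\cD^\cX_K\quad(K\in\fK).
\]
Each of them contains all strict substitutable preferences, and none is contained in another. They are therefore exactly the rich domains that are maximal for $\cX$.
\end{theorem}

\begin{proof}
The first statement follows from Proposition \ref{prop:market} and Lemma \ref{lem:cover}.

Let $R$ be strict and substitutable, and let $Z(A)$ be the set left out of the best subset of $A$. Then $A\mapsto(A,Z(A))$ is a monotone right inverse of $p$ with values in $\Gamma^\cX(R)$. Its image shows that $\Gamma^\cX(R)$ is ascending and descending. It also induces a right inverse of $e(\Gamma^\cX(R))$, so the scheme is $K$-essential for every $K$. In particular, each listed domain is rich.

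By Lemmas \ref{lem:sep} and \ref{lem:real}, for distinct $\tau,\tau'$ there is a preference in $\cD^\cX_\tau\setminus\cD^\cX_{\tau'}$.
\end{proof}

\begin{theorem}\label{thm:strict}
Suppose that all agents are required to have strict preferences. The rich domains that are maximal for the core are exactly the sets
\[
\{P\in\cD^\cC_\tau:P\text{ is strict}\},\qquad\tau\in\{\up,\dn\}\cup\fK,
\]
and these sets are pairwise distinct.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:market}, requiring workers to have strict preferences does not change which rich domains guarantee $\cC$. By Theorem \ref{thm:max}, each displayed set is rich and guarantees $\cC$, and each rich domain of strict preferences that guarantees $\cC$ lies in one of them. The separating preferences given by Lemma \ref{lem:real}(ii) are strict, so none of these sets contains another.
\end{proof}

\noindent\textbf{Example \ref{ex} (continued).}
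The preference of the example is \eqref{eq:utility} for the path in Case 2 of the proof of Lemma \ref{lem:sep}. So it belongs to every $\cD^\cS_K$. A market with any number of such firms and of strict substitutable firms has a stable matching, although these firms can follow neither form of deferred acceptance.

Now take three seniors, so that $\Sigma$ is a circle. For a prime $\ell$, replace the path by the mapping cylinder of a map of degree $\ell$ from $\Sigma$ to a circle, triangulated with $\Sigma$ as a subcomplex. For $\ell=2$ this is a M\"obius band with boundary $\Sigma$. Let $R_\ell$ be the resulting preference. By Lemma \ref{lem:kernel}, $R_\ell\in\cD^\cS_K$ exactly when $\ell$ is zero in the coefficients of $K$. Its scheme is neither ascending nor descending, because no face is contained in all of $\{1\},\{2\},\{3\}$ and no face contains $\{1,2,3\}$. Hence any one $R_\ell$ can be added to the strict substitutable preferences without losing existence. For distinct primes $\ell$ and $\ell'$, however, some market made of copies of $R_\ell$, copies of $R_{\ell'}$ and strict substitutable firms has no stable matching. \hfill$\Diamond$

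\section{Concluding remarks}\label{sec:concl}

We have determined all the maximal rich domains for stability and for the core in many-to-one markets with arbitrary indifferences, and for the core with strict preferences. Two are explained by deferred acceptance and all the others by homology.

Two questions remain. First, richness includes the splitter, which lets one application cause several rejections and so violates the law of aggregate demand. Our results do not classify domains that contain only the quota-one preferences without a splitter. Second, the existence proof for $\cD^\cX_K$ is topological, and the preferences that separate these domains were designed for that purpose. It would be useful to know how hard it is to find a matching in these domains, and which hiring rules used in practice belong to them.

\begin{thebibliography}{99}\small

\bibitem[Bando et al.(2025)]{BIK} Bando, K., K. Imamura, and Y. Kawase (2025). Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265.

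\bibitem[Bansal et al.(2026)]{BBK} Bansal, V., M. Bhattacharya, and O. Khare (2026). Stable matching with choice correspondences: beyond path independence. arXiv:2603.23038.

\bibitem[Bonifacio et al.(2024)]{BJNO} Bonifacio, A. G., N. Juarez, P. Neme, and J. Oviedo (2024). Core and stability notions in many-to-one matching markets with indifferences. \emph{International Journal of Game Theory} 53, 143--157. arXiv:2203.16293.

\bibitem[Che et al.(2019)]{CKK} Che, Y.-K., J. Kim, and F. Kojima (2019). Weak monotone comparative statics. Working paper UTMD-021, version of November 2019.

\bibitem[Devinatz et al.(1988)]{DHS} Devinatz, E. S., M. J. Hopkins, and J. H. Smith (1988). Nilpotence and stable homotopy theory I. \emph{Annals of Mathematics} 128, 207--241.

\bibitem[Etessami et al.(2019)]{EPRY} Etessami, K., C. Papadimitriou, A. Rubinstein, and M. Yannakakis (2019). Tarski's theorem, supermodular games, and the complexity of equilibria. arXiv:1909.03210.

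\bibitem[Fleiner(2003)]{Fle} Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28, 103--126.

\bibitem[Gale and Shapley(1962)]{GS} Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.

\bibitem[Gui\~naz\'u et al.(2026)]{GJMNO} Gui\~naz\'u, N., N. Juarez, P. Manasero, P. Neme, and J. Oviedo (2026). Pseudo-substitutability: a maximal domain for pairwise stability in matching markets with contracts. arXiv:2604.18299.

\bibitem[Hatfield and Kojima(2008)]{HK} Hatfield, J. W. and F. Kojima (2008). Matching with contracts: comment. \emph{American Economic Review} 98, 1189--1194.

\bibitem[Hatfield and Milgrom(2005)]{HM} Hatfield, J. W. and P. R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.

\bibitem[Holszty\'nski(1967)]{Hol} Holszty\'nski, W. (1967). Universal mappings and fixed point theorems. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences} 15, 433--438.

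\bibitem[Hopkins and Smith(1998)]{HS} Hopkins, M. J. and J. H. Smith (1998). Nilpotence and stable homotopy theory II. \emph{Annals of Mathematics} 148, 1--49.

\bibitem[Kamiyama(2024)]{Kam} Kamiyama, N. (2024). The set of stable matchings and the core in a matching market with ties and matroid constraints. arXiv:2405.00342.

\bibitem[Kelso and Crawford(1982)]{KC} Kelso, A. S. and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1483--1504.

\bibitem[Mayr and Subramanian(1992)]{MS} Mayr, E. W. and A. Subramanian (1992). The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences} 44, 302--323.

\bibitem[Mitchell(1985)]{Mit} Mitchell, S. A. (1985). Finite complexes with $A(n)$-free cohomology. \emph{Topology} 24, 227--246.

\bibitem[Ravenel(1992)]{Rav} Ravenel, D. C. (1992). \emph{Nilpotence and Periodicity in Stable Homotopy Theory}. Princeton University Press.

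\bibitem[Roth(1984)]{Roth} Roth, A. E. (1984). Stability and polarization of interests in job matching. \emph{Econometrica} 52, 47--57.

\bibitem[Smithson(1971)]{Smi} Smithson, R. E. (1971). Fixed points of order preserving multifunctions. \emph{Proceedings of the American Mathematical Society} 28, 304--310.

\bibitem[Sotomayor(1999)]{Sot} Sotomayor, M. (1999). Three remarks on the many-to-many stable matching problem. \emph{Mathematical Social Sciences} 38, 55--70.

\end{thebibliography}
\end{document}
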